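\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\bm{E}}
\newcommand{\cls}{\mathrm{\langle cls \rangle}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Attention with Trained Embeddings Selects\\ Only Important Tokens: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Shevchenko, Oymak and Mondelli study a one-layer softmax attention classifier trained in two stages: one gradient step on all embeddings, followed by gradient flow on the embedding $p$ of the $\cls$ token. For data with one relevant token per sequence, they prove that $\|p_t\|_2$ diverges and that the direction of $p_t$, if it converges, tends to a max-margin direction selecting every relevant token. We give a short, self-contained proof of this theorem under the same hypotheses. The loss is so small after the first step that, at all later times, the signed output on each sequence exceeds the score of each irrelevant token. As a result, $p_t$ obeys exactly the dynamics of a linear classifier under the exponential loss, with sample weights bounded above and away from zero. One differential inequality then gives $p_t=\hat p\log t+O(\sqrt{\log t})$, where $\hat p$ is the max-margin separator of relevant from irrelevant tokens. This also strengthens the theorem: the direction does converge, and no irrelevant token is selected.
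\end{abstract}

\section{Introduction}

Gradient training drives softmax attention towards a hard selection of tokens, and the limiting selection is often described by a max-margin problem \cite{ataee2023max,tarzanagh2023transformers,vasudeva2024implicit}. Wu, Shevchenko, Oymak and Mondelli \cite{wu2025attention} established a result of this kind for token embeddings that are themselves learnt from the data. Their model maps a sequence $X=[x_1,\dots,x_T]$ to
\begin{equation}\label{eq:f}
f(X;p,\mE)=\frac{\sum_{i=1}^T\exp(p^\top E_{x_i})\,v^\top E_{x_i}}{\sum_{j=1}^T\exp(p^\top E_{x_j})},
\end{equation}
with token embeddings $\mE=(E_s)_s$, a $\cls$ embedding $p$ and a fixed output vector $v$. Their main theorem \cite[Theorem 4.3]{wu2025attention} concerns gradient flow on $p$, run after one gradient step on $(\mE,p)$. It states that $p$ diverges and that its limiting direction, assumed to exist, selects all relevant tokens and has maximal margin for its own selection.

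The proof in \cite{wu2025attention} goes through twelve lemmas. Most of the effort is spent on expanding the gradient near an unknown limiting direction, along which relevant and irrelevant tokens might be tied. This suggests the following question:
\begin{quote}
\centering
\emph{Can the limit be read off from the gradient itself, with no asymptotic expansion?}
\end{quote}
We show that it can. Our contributions are the following.
\begin{itemize}
\item We isolate the three properties of the first gradient step that matter for the flow, and derive them directly (Lemma \ref{lem:step}).
\item We prove the theorem of \cite{wu2025attention}, with the same conditions on step size and dimension (Theorem \ref{thm:main}). The flow is rewritten exactly as a reweighted exponential-loss flow, which takes a few lines to analyze (Lemma \ref{lem:flow}).
\item The same argument removes the assumption that the direction converges, excludes irrelevant tokens from the selection, and gives a rate.
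\end{itemize}
Beyond calculus and linear algebra, we use only two Gaussian tail bounds and the Karush--Kuhn--Tucker (KKT) conditions for the shortest vector of a polyhedron.

\section{Related work}

\paragraph{Margin maximization in attention.}
The max-margin problem for token selection is due to \cite{ataee2023max}, and it was extended to self-attention in \cite{tarzanagh2023transformers}. In \cite{ataee2023max}, directional convergence is proved from a suitable initialization (Theorem 3), and from any initialization for a single sequence whose non-optimal tokens have equal scores (Theorem 2). For a fixed output vector, \cite{vasudeva2024implicit} proves global convergence of normalized gradient descent, assuming nearly orthogonal tokens and, again, equal non-optimal scores. These results do not cover the present setting, where the scores of irrelevant tokens are small but in general distinct.

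The only earlier proof of the theorem that we know is that of \cite{wu2025attention}, and we keep two of its ideas. First, Lemma \ref{lem:step} condenses the first-step estimates and the rank argument of their Lemmas 4.1, B.2 and C.1. Second, their Lemma C.2 uses the monotonicity of the loss to constrain the limiting direction. We use this monotonicity at every finite time, to control the sign and size of each coefficient in the gradient. No result of \cite{wu2025attention} is assumed.

\paragraph{Linear classifiers and softmax dynamics.}
The idea of subtracting $\hat p\log t$ and bounding the remainder through the KKT conditions comes from Soudry et al.\ \cite{soudry2018implicit}. Lemma \ref{lem:flow} is a coarse version of their argument, which accepts a larger remainder and in return needs only bounded weights and no separate treatment of degenerate data. That sample weights do not affect the limiting direction is known for fixed weights \cite{xu2021understanding} and, under further conditions, for time-varying ones \cite{zhai2023understanding}. Writing the softmax derivative as a probability times a centered score is standard, for instance in the study of policy gradient \cite{mei2020global}. An expansion of the attention gradient over the non-optimal tokens also appears in \cite{sheen2024implicit}.

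\section{Problem setup}

\paragraph{Data model and architecture.}
The setting is that of \cite{wu2025attention}. There are $n$ sequences $X_k=[x_{k1},\dots,x_{kT}]$ with labels $y_k\in\{-1,1\}$, and $\cS$ is the set of tokens occurring in them. The model is \eqref{eq:f}, with $E_s,p,v\in\R^d$ and $\|v\|_2=1$. We take $T\ge2$ throughout. This is implicit in \cite{wu2025attention}, since for $T=1$ the model does not depend on $p$.

\paragraph{Optimization problem.}
With $\ell(m)=\log(1+e^{-m})$, the training loss is
\[
\cL(\mE,p)=\frac1n\sum_{k=1}^n\ell(m_k),\qquad m_k:=y_kf(X_k;p,\mE).
\]
The vectors $p^0$ and $E_s^0$, $s\in\cS$, are drawn independently from $\mathcal N(0,I/d)$, and the first stage of training sets
\begin{equation}\label{eq:step}
p^1=p^0-\eta_0\nabla_p\cL(\mE^0,p^0),\qquad E_s^1=E_s^0-\eta_0\nabla_{E_s}\cL(\mE^0,p^0).
\end{equation}
The second stage freezes $\mE^1$ and, starting from $p^1$ at time $t=0$, runs
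\begin{equation}\label{eq:gf}
\frac{\dd}{\dd t}p_t=-\nabla_p\cL(\mE^1,p_t).
\end{equation}
Given a failure probability $\delta>0$, we impose the conditions of \cite[Theorem 4.3]{wu2025attention}:
\begin{equation}\label{eq:cond}
\eta_0\ge4n^2T^2,\qquad d\ge\max\left\{256,\ \Big(2\log\frac{|\cS|^2}{\delta}\Big)^2,\ (88\eta_0^2+111\eta_0+2)^8,\ |\cS|+3\right\}.
\end{equation}

\paragraph{Token statistics.}
The \emph{average signed frequency} of a token $s$ is
\[
\alpha_s:=\frac1{nT}\sum_{(k,i):\,x_{ki}=s}y_k\ \in[-1,1].
\]
The token is \emph{irrelevant} if $\alpha_s=0$. It is \emph{completely positive} (respectively, \emph{completely negative}) if every sequence containing it has label $1$ (respectively, $-1$). Tokens of these last two kinds are called \emph{relevant}, and they form the set $\cS_c$.

\section{Main theoretical results}\label{sec:main}

Section \ref{subsec:step} describes the embeddings produced by the first stage. This is the only place where probability enters. Section \ref{subsec:flow} then determines the asymptotics of the flow.

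\subsection{One gradient step separates the scores and keeps attention nearly uniform}\label{subsec:step}

\begin{lemma}\label{lem:step}
Let \eqref{eq:cond} hold. With probability at least $1-\delta$, the vectors $(E_s^1)_{s\in\cS}$ are linearly independent and
\begin{equation}\label{eq:good}
\Big|v^\top E_s^1-\frac{\eta_0}{2}\alpha_s\Big|\le\frac18,\qquad \big|(p^1)^\top E_s^1\big|\le\frac18,\qquad\text{for all }s\in\cS.
\end{equation}
\end{lemma}

At initialization, all softmax weights are close to $1/T$ and all outputs are close to $0$. The step \eqref{eq:step} therefore adds about $\frac{\eta_0}{2}\alpha_sv$ to $E_s^0$ and barely moves $p^0$. The computation is in Appendix \ref{apx:step}.

\subsection{Gradient flow on $p$ is a reweighted exponential-loss flow}\label{subsec:flow}

In this subsection and in Appendix \ref{apx:main}, $E_s$ stands for $E_s^1$.

\paragraph{Max-margin token selection.}
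A vector $p$ \emph{selects} the tokens $\cS_X(p):=\argmax_{s\in X}p^\top E_s$ of a sequence $X$. Following \cite{wu2025attention}, the max-margin direction $p_*(p_\circ)$ for the selection made by $p_\circ$ is the normalized minimizer of $\|p\|_2$ subject to
\begin{equation}\label{eq:selection}
\cS_X(p)=\cS_X(p_\circ),\qquad p^\top(E_s-E_{s'})\ge1\quad\text{for all }s\in\cS_X(p_\circ),\ s'\in X\setminus\cS_X(p_\circ),
\end{equation}
for every training sequence $X$. Max-margin directions will arise from the next lemma, which does not involve attention and is proved in Appendix \ref{apx:flow}.

\begin{lemma}\label{lem:flow}
Let $z_1,\dots,z_N\in\R^d$ be such that the polyhedron $\{p:p^\top z_j\ge1\text{ for all }j\}$ is nonempty, and let $\hat p$ be its point of least norm. Suppose that a continuously differentiable curve $(p_t)_{t\ge0}$ satisfies
\[
\frac{\dd}{\dd t}p_t=\sum_{j=1}^Nw_j(t)\,e^{-p_t^\top z_j}z_j,\qquad c\le w_j(t)\le C,
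\]
for some constants $C\ge c>0$. Then $\|p_t-\hat p\log t\|_2=O(\sqrt{\log t})$ as $t\to\infty$.
\end{lemma}

\paragraph{Implicit bias of gradient flow.}
The hypothesis on the data is Assumption 1 of \cite{wu2025attention}.

\begin{assumption}\label{asm}
In each sequence $X_k$, exactly one token, denoted by $s_k$, is completely positive or completely negative. The other tokens are irrelevant.
\end{assumption}

Let $\cI$ be the set of pairs $(k,i)$ for which $x_{ki}$ is irrelevant, and put $z_{ki}:=E_{s_k}-E_{x_{ki}}$. The max-margin separator of relevant from irrelevant tokens is
\begin{equation}\label{eq:svm}
\hat p:=\argmin_p\|p\|_2\qquad\text{s.t.}\quad p^\top z_{ki}\ge1\quad\text{for all }(k,i)\in\cI.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption \ref{asm} and \eqref{eq:cond} hold. With probability at least $1-\delta$, problem \eqref{eq:svm} has a unique solution $\hat p\ne0$, and the solution of \eqref{eq:gf} satisfies
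\begin{equation}\label{eq:asymp}
\|p_t-\hat p\log t\|_2=O(\sqrt{\log t})\qquad\text{as }t\to\infty.
\end{equation}
In particular, $\|p_t\|_2\to\infty$, the limit $p_\infty:=\lim_{t\to\infty}p_t/\|p_t\|_2$ exists and equals $\hat p/\|\hat p\|_2$, and:
\begin{enumerate}
\item $\cS_{X_k}(p_\infty)=\{s_k\}$ for every $k$, so that $\bigcup_k\cS_{X_k}(p_\infty)=\cS_c$;
\item $p_\infty=p_*(p_\infty)$.
\end{enumerate}
\end{theorem}

The constant in \eqref{eq:asymp} may depend on everything except $t$. Theorem \ref{thm:main} contains \cite[Theorem 4.3]{wu2025attention}, which asserts that $\|p_t\|_2\to\infty$ and, provided $p_\infty$ exists, that $\cS_c\subseteq\bigcup_k\cS_{X_k}(p_\infty)$ and $p_\infty=p_*(p_\infty)$. We outline the proof here and give it in full in Appendix \ref{apx:main}.

\begin{proof}[Proof sketch]
Let $\gamma_{ki}=y_kv^\top E_{x_{ki}}$ be the score of $x_{ki}$, and let $q_k^*$ be the softmax weight of $s_k$ in $X_k$. The chain rule gives the identity
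\[
-\nabla_p\cL=\frac1n\sum_{(k,i)\in\cI}|\ell'(m_k)|\,q_k^*\,(m_k-\gamma_{ki})\;e^{-p^\top z_{ki}}z_{ki}.
\]
The loss starts below $\ell(1/2)/n$ and cannot increase, so $m_k>1/2$ for all $k$ and all times. Irrelevant tokens have $|\gamma_{ki}|\le1/8$. Hence $m_k-\gamma_{ki}\ge3/8$, and $q_k^*$ stays away from zero, because the irrelevant tokens alone cannot produce such an output. Finally, $m_k$ is an average of fixed scores, so it is bounded. The coefficient of $e^{-p^\top z_{ki}}z_{ki}$ thus lies between two positive constants, and Lemma \ref{lem:flow} applies.
\end{proof}

The saving over \cite{wu2025attention} comes from comparing each score with the output $m_k$. There, the gradient is expanded over pairs of tokens, with factors $\gamma_{ki}-\gamma_{kj}$ that can have either sign when both tokens are irrelevant. To control these terms, the tokens are ranked in three tiers along $p_\infty$, the sequences are split according to whether they violate the margin, and the resulting sums are compared term by term \cite[Lemmas C.5 and C.6]{wu2025attention}. Divergence, selection and margin maximization each have their own argument by contradiction. In the identity above every coefficient is positive, no term has to be discarded, and all three conclusions follow from \eqref{eq:asymp}.

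\paragraph{Characterization of the selected tokens.}
In \cite[Lemma 4.5]{wu2025attention}, the equality $p_\infty=\hat p/\|\hat p\|_2$ is obtained under three additional hypotheses: the limit exists, the margin of $\hat p$ exceeds that of every other selection by a constant factor, and $d$ obeys a further lower bound. Theorem \ref{thm:main} shows that all three can be dropped.

\section{Conclusions and limitations}

Once the output on every sequence stays above the scores of its irrelevant tokens by a fixed amount, training the $\cls$ embedding amounts to training a linear classifier on differences of token embeddings, with bounded positive sample weights. In the setting of \cite{wu2025attention}, this regime is reached after one gradient step and is never left. This yields a short proof of their theorem and identifies the limit.

We have kept the large step size and dimension in \eqref{eq:cond}, and we have not optimized the remainder in \eqref{eq:asymp}, for which our constant is exponential in $\eta_0$. The argument also relies on Assumption \ref{asm}. If a sequence contains several relevant tokens with different scores, a small loss need not place the output above the second-best score, and the weights may change sign.

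\appendix
\newpage

\paragraph{Additional notation.}
For parameters $(\mE,p)$, write
\[
q_{ki}:=\frac{\exp(p^\top E_{x_{ki}})}{\sum_j\exp(p^\top E_{x_{kj}})},\qquad
\gamma_{ki}:=y_kv^\top E_{x_{ki}},\qquad
g_k:=-\ell'(m_k)=\frac1{1+e^{m_k}},
\]
so that $m_k=\sum_iq_{ki}\gamma_{ki}$. The derivative of $m_k$ with respect to the $i$-th softmax logit is $q_{ki}(\gamma_{ki}-m_k)$. By the chain rule,
\begin{align}
-\nabla_p\cL&=\frac1n\sum_{k,i}g_kq_{ki}(\gamma_{ki}-m_k)E_{x_{ki}},\label{eq:gradp}\\
-\nabla_{E_s}\cL&=\frac1n\sum_{(k,i):\,x_{ki}=s}g_kq_{ki}\big(y_kv+(\gamma_{ki}-m_k)p\big).\label{eq:gradE}
\end{align}
For fixed $\mE$, the field \eqref{eq:gradp} is smooth and bounded in $p$, so \eqref{eq:gf} has a unique solution on $[0,\infty)$.

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:step}}\label{apx:step}

Set $\epsilon:=d^{-1/8}$. By \eqref{eq:cond} and $T\ge2$, we have $\eta_0\ge16$ and $\eta_0^2\epsilon\le1/88$.

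\paragraph{Initialization.}
Consider the $3|\cS|+2$ inequalities
\begin{equation}\label{eq:init}
\|p^0\|_2,\ \|E_s^0\|_2\le2,\qquad |v^\top p^0|,\ |v^\top E_s^0|,\ |(p^0)^\top E_s^0|\le\epsilon\qquad(s\in\cS).
\end{equation}
For $\xi\sim\mathcal N(0,I/d)$ and a fixed vector $a$ with $\|a\|_2\le2$, the standard Chernoff bounds give $\mathbb P(\|\xi\|_2>2)\le e^{-d/2}$ and $\mathbb P(|a^\top\xi|>\epsilon)\le2e^{-d\epsilon^2/8}$. Both are at most $2e^{-\sqrt d}$, as $d^{1/4}\ge8$. By a union bound, in which we condition on $p^0$ to treat $(p^0)^\top E_s^0$, the probability that \eqref{eq:init} fails is at most
\[
10|\cS|e^{-\sqrt d}\le|\cS|^2e^{-\sqrt d/2}\le\delta.
\]

\paragraph{The gradient step.}
Assume \eqref{eq:init}. At $(\mE^0,p^0)$ we have $|\gamma_{ki}|,|m_k|\le\epsilon$, as well as $Tq_{ki}\in[e^{-2\epsilon},e^{2\epsilon}]$ and $2g_k\in[e^{-\epsilon},e^{\epsilon}]$. Hence
\[
\Big|g_kq_{ki}-\frac1{2T}\Big|\le\frac{e^{3\epsilon}-1}{2T}\le\frac{2\epsilon}{T},\qquad
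\frac1n\sum_{k,i}g_kq_{ki}|\gamma_{ki}-m_k|\le2\epsilon.
\]
Inserting these bounds in \eqref{eq:gradp} and \eqref{eq:gradE}, whose sums have at most $nT$ terms, gives
\[
\|p^1-p^0\|_2\le4\eta_0\epsilon,\qquad E_s^1=E_s^0+\frac{\eta_0}{2}\alpha_sv+\err_s,\qquad\|\err_s\|_2\le6\eta_0\epsilon.
\]
In particular, $\|E_s^1\|_2\le2+\eta_0/2+6\eta_0\epsilon\le\eta_0$. Therefore
\begin{align*}
\Big|v^\top E_s^1-\frac{\eta_0}{2}\alpha_s\Big|&\le(1+6\eta_0)\epsilon,\\
|(p^1)^\top E_s^1|&\le|(p^0)^\top E_s^1|+\|p^1-p^0\|_2\|E_s^1\|_2\le\Big(1+\frac{\eta_0}{2}+12\eta_0+4\eta_0^2\Big)\epsilon.
\end{align*}
Both bounds are at most $5\eta_0^2\epsilon<1/8$, which proves \eqref{eq:good}.

\paragraph{Linear independence.}
By \eqref{eq:gradE}, $E_s^1$ and $E_s^0$ have the same projection onto $\{v,p^0\}^\perp$. Given $p^0$, these $|\cS|$ projections are independent isotropic Gaussian vectors in a space of dimension at least $d-2\ge|\cS|$. They are almost surely linearly independent, and hence so are the $E_s^1$. \qed

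\subsection{Proof of Lemma \ref{lem:flow}}\label{apx:flow}

The vector $\hat p$ minimizes $\frac12\|p\|_2^2$ under affine constraints. The KKT conditions \cite[Sections 5.2.3 and 5.5.3]{boyd2004convex} thus provide $\lambda_j\ge0$ such that $\hat p=\sum_j\lambda_jz_j$, and $\hat p^\top z_j=1$ whenever $\lambda_j>0$. Put
\[
r_t:=p_t-\hat p\log(1+t),\qquad u_j:=r_t^\top z_j,\qquad b_j:=w_j(t)\,(1+t)^{1-\hat p^\top z_j}.
\]
Then $0<b_j\le C$ for all $j$, and $b_j\ge c$ whenever $\lambda_j>0$. The differential equation reads $(1+t)\frac{\dd}{\dd t}r_t=\sum_j(b_je^{-u_j}-\lambda_j)z_j$, so
\[
\frac{1+t}{2}\,\frac{\dd}{\dd t}\|r_t\|_2^2=\sum_{j=1}^N(b_je^{-u_j}-\lambda_j)\,u_j.
\]
Each summand is bounded above by a constant:
\begin{itemize}
\item if $u_j\ge0$, it is at most $Cu_je^{-u_j}\le C$;
\item if $u_j<0$ and $\lambda_j=0$, it is negative;
\item if $u_j<0$ and $\lambda_j>0$, it is at most $\lambda_j|u_j|-cu_j^2\le\lambda_j^2/(4c)$, because $e^{-u_j}\ge|u_j|$.
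\end{itemize}
Hence $\frac{\dd}{\dd t}\|r_t\|_2^2\le K/(1+t)$ for a constant $K$. Integrating gives $\|r_t\|_2^2\le\|r_0\|_2^2+K\log(1+t)$, and the claim follows since $\log(1+t)-\log t\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{apx:main}

We work on the event of Lemma \ref{lem:step}. By linear independence, there is a $p$ with $p^\top E_s=1$ for $s\in\cS_c$ and $p^\top E_s=0$ otherwise. The constraints in \eqref{eq:svm} therefore define a nonempty closed convex set. It has a unique point $\hat p$ of least norm, and $\hat p\ne0$ because $\cI\ne\emptyset$.

\paragraph{Step 1: every signed output stays above $1/2$.}
Let $q_k^*$ be the softmax weight of $s_k$ in $X_k$,\footnote{If Assumption \ref{asm} is read as allowing $s_k$ to fill several positions of $X_k$ (with $\cI\neq\emptyset$), let $q_k^*$ be their total weight and divide $w_{ki}$ in Step 2 by their number. The proof is otherwise unchanged.} and let $\Gamma_k:=\frac{\eta_0}{2}y_k\alpha_{s_k}$. All occurrences of $s_k$ carry the label $y_k$, so $y_k\alpha_{s_k}\ge1/(nT)$ and $2nT\le\Gamma_k\le\eta_0/2$. By the first bound in \eqref{eq:good}, the score of $s_k$ is within $1/8$ of $\Gamma_k$, while $|\gamma_{ki}|\le1/8$ for $(k,i)\in\cI$. Averaging with the softmax weights, we get
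\begin{equation}\label{eq:output}
|m_k-\Gamma_kq_k^*|\le\frac18\qquad\text{for every }p\in\R^d.
\end{equation}
At $p=p^1$, the second bound in \eqref{eq:good} gives $q_k^*\ge e^{-1/4}/T\ge3/(4T)$, and so $m_k\ge3n/2-1/8\ge n$ for all $k$. The loss does not increase along \eqref{eq:gf}, and $0<\ell(m)\le e^{-m}$. Thus, for all $k$ and $t\ge0$,
\[
\ell\big(m_k(p_t)\big)\le n\cL(\mE^1,p_t)\le n\cL(\mE^1,p^1)\le ne^{-n}\le\frac1e<\log\frac32<\ell\Big(\frac12\Big).
\]
As $\ell$ is decreasing, $m_k(p_t)>1/2$.

\paragraph{Step 2: the flow has bounded positive weights.}
Since $\sum_iq_{ki}(\gamma_{ki}-m_k)=0$, we may replace $E_{x_{ki}}$ by $E_{x_{ki}}-E_{s_k}$ in \eqref{eq:gradp}. Only the terms with $(k,i)\in\cI$ remain, and for these $q_{ki}=q_k^*e^{-p^\top z_{ki}}$. Hence
\[
\frac{\dd}{\dd t}p_t=\sum_{(k,i)\in\cI}w_{ki}(t)\,e^{-p_t^\top z_{ki}}z_{ki},\qquad w_{ki}(t):=\frac1n\,g_k\,q_k^*\,(m_k-\gamma_{ki}),
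\]
with the three factors evaluated at $p_t$. From $m_k>1/2$, \eqref{eq:output} and $\Gamma_k\le\eta_0/2$, we obtain
\[
\frac1{1+e^{\eta_0}}\le g_k\le1,\qquad\frac3{4\eta_0}\le q_k^*\le1,\qquad\frac38\le m_k-\gamma_{ki}\le\eta_0.
\]
Lemma \ref{lem:flow} now gives \eqref{eq:asymp}.

\paragraph{Step 3: the limit.}
By \eqref{eq:asymp}, $p_t/\log t\to\hat p\ne0$. Hence $\|p_t\|_2\to\infty$ and $p_t/\|p_t\|_2\to p_\infty=\hat p/\|\hat p\|_2$. Any $p$ that is feasible for \eqref{eq:svm} has $\cS_{X_k}(p)=\{s_k\}$ for all $k$. Applied to $\hat p$, this proves item 1, since selections are invariant under positive scaling. It also shows that, for $p_\circ=p_\infty$, the constraints \eqref{eq:selection} define the same set as those in \eqref{eq:svm}. So $p_*(p_\infty)=\hat p/\|\hat p\|_2=p_\infty$, which is item 2. \qed

\end{document}
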